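# Equilibrium Computation of the Power Allocation Game: Doubly Exponential Multipliers and ∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the strategies and Lagrange multipliers of a generalized Nash game must be when no bounds on them are assumed. We answer the question for a standard test model, in which $N$ wireless links minimize their transmit powers subject to rate constraints on $K$ parallel channels. Fix any $K\ge2$, and let every link require a total rate of $K$ bits. First, we construct games that have an equilibrium, but in which every equilibrium has a power and a multiplier of size $2^{2^{\Omega(N)}}$. This order is optimal. Second, deciding whether an equilibrium exists is $\exists\mathbb R$-complete, even if a constant additive error is allowed in the best responses. Third, the problem remains NP-hard if a small constant error is also allowed in the rates. In all three constructions the data come from a fixed finite set, each link is disturbed by at most six others, and cooperating links could meet all targets with constant power. As a consequence, Lagrangian methods with a fixed dual step size need doubly exponentially many iterations to approach the equilibrium multipliers from zero.

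## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), each of $N$ players observes the strategies $x^{-\nu}$ of the others and solves

$$
\min_{x^\nu\in\mathcal X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le0 . \tag{1}
$$

The constraints may differ between players, and the sets $\mathcal X_\nu$ may be unbounded.

**Definition 1.** A profile $\mathbf x$ is an *equilibrium* if $x^\nu$ solves (1) for every $\nu$.

Kim [9] proposed a distributed Lagrangian method for (1) under the following hypotheses.

**Assumption 1.** The functions $\theta_\nu$ and $g^\nu$ are convex in $x^\nu$, have Lipschitz gradients, and have the Kurdyka–Łojasiewicz property. Each $\theta_\nu$ is coercive. Some equilibrium satisfies the Karush–Kuhn–Tucker (KKT) conditions.

The central claim of [9] is that bounds on the strategies and multipliers need not be assumed, because they follow from such hypotheses. No size is given for these bounds. We determine the best size that any quantitative version could have on the first motivating example of [9].

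### 1.1 Motivating Example

**Example 1 (Power allocation [12]).** Link $\nu$ chooses powers $x^\nu\in\mathbb R^K_+$ on $K$ channels and solves

$$
\min\ \sum_{i=1}^K x_i^\nu\quad\text{subject to}\quad
g^\nu(\mathbf x):=L_\nu-\sum_{i=1}^K\log_2\Big(1+\frac{h_i^{\nu\nu}x_i^\nu}{(\sigma_i^\nu)^2+\sum_{\mu\ne\nu}h_i^{\nu\mu}x_i^\mu}\Big)\le 0 . \tag{2}
$$

The noise levels and direct gains are positive, and the cross gains are nonnegative. Unless stated otherwise, **$K\ge2$ is fixed and every target is $L_\nu=K$**. The test problem A.9(a) of [6, 9] has $K=L_\nu=8$.

Replacing each objective by the total power of all links does not change the best responses. After this replacement, every instance of (2) that has an equilibrium satisfies Assumption 1. Indeed, the objectives are linear and coercive on the orthant. Each $g^\nu$ is convex in $x^\nu$, and up to a constant it is a linear combination of logarithms of affine functions bounded away from zero. It is therefore analytic with bounded Hessian. The KKT multipliers are given in (3) below.

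### 1.2 Literature Review

Pang, Scutari, Facchinei and Wang [12] introduced game (2). For $K=1$ they characterized existence by a matrix condition that can be checked in polynomial time. For general $K$ they gave sufficient conditions and bounds that apply under weak interference. The game later entered the test library used for general GNEP methods [6, 8, 9]. Convergence results for such methods typically rely on limit points, constraint qualifications or monotonicity conditions [4, 6, 8].

The closest hardness results concern centralized spectrum management [10, 11]. In particular, Liu [10] proved that minimizing total power under rate constraints is strongly NP-hard with two channels. That result does not address equilibrium existence, and in our games a feasible allocation is always available. To our knowledge, no hardness result for existence in (2) was known, nor any doubly exponential lower bound on its equilibria.

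Several ideas below have precedents. A pair of links represents a Boolean variable in [10]. Special gains are known to produce infinitely many equilibria in the related rate maximization game [14]. Repeated squaring forces large solutions in Khachiyan's example (see [13]), and arithmetic simulation underlies hardness results for finite games [5, 15]. Additive errors do not make general polynomial systems easier when the variables are unbounded [3]. The difficulty here is that the players' problems are prescribed by (2). We may choose only the gains and the noise, and interference can only be added.

### 1.3 Our Contributions

The construction rests on two observations. Two links that interfere with unit gain can sustain any sufficiently large power level, and so they store a real number. Three links that interfere with gain $1/2$ can be tuned to have an equilibrium when left alone and none when disturbed enough on one channel. We arrange that a violated inequality between stored numbers causes such a disturbance.

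We obtain the following results for every fixed $K\ge2$ and targets $L_\nu=K$.

- There are games with $31p+6$ links that have an equilibrium, and in which every equilibrium has a power and a multiplier of at least $2^{2^p}$ (Theorem 1). An upper bound $2^{2^{O(N)}}$ holds for the smallest equilibrium when the data have bounded bit size.
- Equilibrium existence is complete for $\exists\mathbb R$, the class of problems reducible to the solvability of polynomial systems over the reals. Hardness persists with additive error $1/10$ in the best responses, in units where every noise level is at least one (Theorem 2).
- With small constant errors in both the best responses and the rates, finding an approximate equilibrium is NP-hard, even when an exact one is promised (Theorem 3).
- On the games of Theorem 1, the method of [9], started at zero with fixed parameters, needs doubly exponentially many iterations to approach an equilibrium and its multipliers (Corollary 1).

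### 1.4 Notation and Outline of the Paper

*Notation.* We write $[t]^+=\max\{t,0\}$ and $R=2^K$. Distances and Lipschitz constants refer to the maximum norm. The spectral radius of a matrix $A$ is $\rho(A)$. Implicit constants may depend on $K$.

*Outline of the paper.* Section 2 rewrites the game in terms of water levels and gives upper bounds. Section 3 describes the construction, and Section 4 derives the lower bounds. Section 5 applies them to Lagrangian methods. Proofs are in the appendices.

## 2. Water-Level Formulation

### 2.1 Best Responses and Multipliers

After division by the direct gains, link $\nu$ has rate $\sum_i\log_2(1+x_i^\nu/n_i^\nu)$, where

$$
n_i^\nu=s_i^\nu+\sum_{\mu\ne\nu}a_i^{\nu\mu}x_i^\mu .
$$

Any data $s_i^\nu>0$ and $a_i^{\nu\mu}\ge0$ can occur, even with a prescribed common $\sigma$: take $h_i^{\nu\nu}=\sigma^2/s_i^\nu$ and $h_i^{\nu\mu}=a_i^{\nu\mu}h_i^{\nu\nu}$. The *interference matrix* $A$ has zero diagonal and entries $A_{\nu\mu}=\max_i a_i^{\nu\mu}$. Link $\nu$ *hears* link $\mu$ if $A_{\nu\mu}>0$.

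For a positive vector $n$ and a target $L>0$, the *water level* $w_L(n)$ is the unique solution of

$$
\prod_{i=1}^K\max\{1,w/n_i\}=2^L .
$$

We abbreviate $w(n)=w_K(n)$. The unique best response is $x_i=[w_L(n)-n_i]^+$ [12, Lemma 1]. At an equilibrium, stationarity on any channel in use determines the multiplier of the rate constraint:

$$
\lambda^\nu=w(n^\nu)\ln2 . \tag{3}
$$

This value also satisfies the KKT conditions on the unused channels.

Call $n$ *screened* if $n_i\ge Rn_1$ for all $i\ge3$. This holds trivially when $K=2$.

**Lemma 1.** Let $n$ be positive and $0<L\le L'$.

(a) $2^{L/K}\min_i n_i\le w_L(n)\le2^L\min_i n_i$.

(b) $w_L(n)\le w_{L'}(n)\le2^{L'-L}w_L(n)$.

(c) If $n$ is screened, then $w(n)=\omega(n_1,n_2):=\min\{\sqrt{Rn_1n_2},\,Rn_1,\,Rn_2\}$.

(d) The function $w_L$ is $2^L$-Lipschitz, and $\omega$ is $R$-Lipschitz.

*Proof.* See Appendix A.1.

**Definition 2.** At an allocation $\mathbf x\ge0$, link $\nu$ *$\varepsilon$-fills to level $w$* if

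$$
\big|x_i^\nu+n_i^\nu-\max\{w,n_i^\nu\}\big|\le\varepsilon\qquad(i=1,\dots,K).
$$

It *$\varepsilon$-responds* if this holds for $w=w_{L_\nu}(n^\nu)$, that is, if each of its powers is within $\varepsilon$ of its best response. The allocation is an *$\varepsilon$-equilibrium* if every link $\varepsilon$-responds.

Our lower bounds hold for games with the following properties.

**Definition 3.** A family of games is *simple* if:

1. all $s_i^\nu$ and $a_i^{\nu\mu}$ lie in one finite set of rationals, and $s_i^\nu\ge1$;
2. every link hears at most six others;
3. every game has an allocation that strictly exceeds all targets, with powers bounded by a constant of the family.

### 2.2 Upper Bounds

We use the following result of Basu and Roy [2, Theorems 3 and 4, Remark 1].

**Fact 1.** Let $T\subseteq\mathbb R^k$ be defined by finitely many equations and weak inequalities in integer polynomials of degree at most $d\ge2$ and coefficient bit size at most $\tau$. A ball about the origin of radius $2^{\tau d^{O(k)}}$ meets $T$ if $T$ is nonempty, and contains $T$ if $T$ is bounded.

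**Proposition 1.** (a) For rational data and targets $K$, existence of an equilibrium is in $\exists\mathbb R$. If the data have bit size at most $\tau$ and an equilibrium exists, then one exists whose powers and multipliers are at most $2^{\tau2^{O(N)}}$.

(b) Suppose all targets equal $L$, and let $\vartheta=2^{L/K}-1$. If $\vartheta\rho(A)<1$, then an equilibrium exists. At every equilibrium the vector of total powers is at most $(I-\vartheta A)^{-1}\vartheta\bar s$, where $\bar s_\nu=\sum_i s_i^\nu$.

*Proof.* See Appendix A.2.

Part (b) is an elementary variant of the sufficient conditions in [12], and we include it only to locate our examples. For $L=K$ and $\rho(A)<1$, it gives equilibria of singly exponential size. Theorems 1 and 2 hold at $\rho(A)=1$.

## 3. Construction

From here on, $\varepsilon=1/10$.

### 3.1 Constraint Systems

The games will simulate systems in variables $Y_1,\dots,Y_m$ with two kinds of constraints. Indices may repeat within a constraint.

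- A *linear constraint* is $d_0+d_1Y_{j_1}+d_2Y_{j_2}+d_3Y_{j_3}\le0$, with integers $|d_0|\le1000$ and $|d_1|,|d_2|,|d_3|\le4$. An equation counts as two such constraints.
- A *cone constraint* is $(Y_j,Y_k,Y_l)\in\mathcal C$, where
$$
\mathcal C=\{(u,v,\sqrt{uv}):u,v>0,\ 1/4\le u/v\le4\}.
$$

**Definition 4.** A *solution* satisfies all constraints and has every $Y_j\ge1$. A *near-solution* is a positive vector at which the left side of each linear constraint is at most $1$, and each constrained triple is within distance $1$ of $\mathcal C$.

### 3.2 Four Components

A link *receives* an expression on channel $i$ if its $n_i$ is defined to be that expression. The expression must be affine in the other links' powers on channel $i$, with nonnegative coefficients and a positive constant term.

**Generators.** A generator consists of links $\mathsf A$ and $\mathsf B$ with $n_i^{\mathsf A}=1+x_i^{\mathsf B}$ and $n_i^{\mathsf B}=1+x_i^{\mathsf A}$ on every channel. Its *signal* on channel $i$ is

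$$
W_i=1+x_i^{\mathsf A}+x_i^{\mathsf B}.
$$

Its *value* is $W=\max\{w(n^{\mathsf A}),w(n^{\mathsf B})\}$.

**Lemma 2.** (a) For every real $W\ge4K$, the generator has an equilibrium at which its value and all its signals equal $W$.

(b) If both links $\varepsilon$-respond, then $|W_i-W|\le\varepsilon$ for all $i$.

*Proof.* See Appendix B.1.

A generator thus makes the same number available on every channel. We write $W_j$ and $W_{j,i}$ for the value and signals of generator $j$.

**Gates.** Let $r=2^{\lceil K/2\rceil}$ and $c=r^2/R\in\{1,2\}$. A gate on generators $(j,k)$ is a single link that receives $cW_{j,1}$ on channel 1 and $W_{k,2}$ on channel 2. Its *outputs* are $O_i=x_i+n_i$ for $i=1,2$. Another link can receive $O_i$ by hearing both the gate and the relevant generator.

**Lemma 3.** Suppose that the gate's vector $n$ is screened and that the gate $\delta$-responds, where $\delta\ge0$. Let $u,v>0$ satisfy $1/4\le u/v\le4$. Then

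$$
|O_i-r\sqrt{uv}|\le\delta+2R\max\{|W_{j,1}-u|,\,|W_{k,2}-v|\}\qquad(i=1,2).
$$

*Proof.* See Appendix B.2.

**Monitors.** A monitor consists of links $\mathsf A,\mathsf B,\mathsf C$ that hear one another with gain $\alpha$ on every channel. All their noise levels are $1$, except that $s_2^{\mathsf C}=S$. An external *alarm* $e\ge0$ is added to $n_2$ for all three links.

**Lemma 4.** There is $\alpha_K\in(1/2,2/3]$ such that each $\alpha\in[1/2,\alpha_K]$ admits an integer $S\ge1$ with the following properties.

(a) If $e=0$, the monitor has an equilibrium.

(b) If each link $\mu$ of the monitor $\varepsilon$-fills to a level $w_\mu\ge(1+\frac1{2\alpha})\min_i n_i^\mu$, then $e\le2S$. In particular, $e\le2S$ if all three links $\varepsilon$-respond.

*Proof.* See Appendix B.3.

**Testers.** Put $D=2S+1$. Let $U$ and $V$ be affine in the powers on channels 1 and 2, respectively, with nonnegative coefficients and constant terms. The tester for "$U\le V$" is a single link that receives $U+D$ on channel 1 and $R(V+D)$ on channel 2.

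**Lemma 5.** (a) If $U\le V$, the tester's best response has $x_2=0$.

(b) If its vector $n$ is screened, it $\varepsilon$-responds, and $x_2\le2S$, then $U\le V+2D$.

*Proof.* See Appendix B.4.

### 3.3 Description of the Game

Fix a rational $\alpha\in[1/2,\alpha_K]$ and the corresponding $S$ and $D$. Set

$$
E=2D+2,\qquad M=(R+1)E,\qquad H=2R(1000M+D+3R).
$$

The value $W_j$ will represent $MY_j$.

**Construction 1.**

*Step 1.* Create one generator for each variable.

*Step 2.* For each linear constraint, create a tester for

$$
M[d_0]^++\sum_{t=1}^3[d_t]^+W_{j_t,1}\ \le\ M[-d_0]^++\sum_{t=1}^3[-d_t]^+W_{j_t,2}.
$$

*Step 3.* For each constraint $(Y_j,Y_k,Y_l)\in\mathcal C$, create a gate on $(j,k)$ and four testers:

$$
W_{j,1}\le4W_{k,2},\qquad W_{k,1}\le4W_{j,2},\qquad O_1\le rW_{l,2},\qquad rW_{l,1}\le O_2 .
$$

*Step 4.* Give each tester its own monitor, whose alarm is the tester's power on channel 2.

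*Step 5.* For each gate or tester, let $J$ be the set of generators that it hears on channel 1. On each channel $i\ge3$, let it receive $H(1+\sum_{j\in J}W_{j,i})$.

Between components, interference travels only forward in the order generators, gates, testers, monitors.

## 4. Lower Bound Analysis

The analysis has three steps.

1. We show that solutions yield equilibria, and that approximate equilibria yield near-solutions (Proposition 2).
2. We give a solvable system all of whose near-solutions are doubly exponentially large (Lemma 6).
3. We use a variable of this system as the unit for further computations. Additive errors then become too small to affect solvability (Theorem 2).

### 4.1 Key Properties of Construction 1

**Proposition 2.** Consider a system with $m$ variables, $\ell_1$ linear constraints and $\ell_2$ cone constraints.

(a) Its game has $2m+4\ell_1+17\ell_2$ links and $\rho(A)=2\alpha$. For fixed $K$ and $\alpha$, these games form a simple family and can be constructed in polynomial time.

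(b) Every solution $Y$ gives an equilibrium with $W_j=MY_j$.

(c) Suppose that all generator links, gates and testers $\varepsilon$-respond, and that every alarm is at most $2S$. Then $(W_j/M)_j$ is a near-solution. These hypotheses hold at every $\varepsilon$-equilibrium.

*Proof.* See Appendix C.1.

A cone constraint relates only numbers of comparable size, so it cannot square a large number directly. We use instead the gap between the arithmetic and geometric means. For $p\ge1$, let $\Sigma_p$ be the system

$$
P_0\ge65;\qquad (P_t,Q_t,G_t)\in\mathcal C,\quad P_t+Q_t\le2G_t+1,\quad P_t-Q_t\ge P_{t-1}\qquad(t=1,\dots,p).
$$

**Lemma 6.** The system $\Sigma_p$ has a solution, and every near-solution has $P_p\ge32\cdot2^{2^p}$.

*Proof.* See Appendix C.2.

### 4.2 Main Results

**Theorem 1 (Doubly Exponential Multipliers).** Fix $K\ge2$ and targets $L_\nu=K$. There is a simple family of games $\mathcal G_p$, $p\ge1$, with $31p+6$ links and $\rho(A)=1$, such that:

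(a) $\mathcal G_p$ has an equilibrium;

(b) every $\frac1{10}$-equilibrium has a power of at least $2^{2^p}$;

(c) every equilibrium has a multiplier of at least $2^{2^p}$.

*Proof.* See Appendix D.1.

By Proposition 1(a), this is optimal up to the constant multiplying $N$ in the top exponent. The multipliers are unique by (3), and each link's problem has a strictly feasible point. Their size therefore does not come from a failed constraint qualification in the links' problems. Cooperating links could meet the same targets with total power $O(N)$.

**Theorem 2 (∃ℝ-Completeness).** Fix $K\ge2$ and targets $L_\nu=K$. Deciding whether game (2) with rational data has an equilibrium is $\exists\mathbb R$-complete. Moreover, on a simple family with $\rho(A)=1$, it is $\exists\mathbb R$-hard to distinguish games that have an equilibrium from games that have no $\frac1{10}$-equilibrium.

*Proof.* See Appendix D.2.

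Hence, unless $\mathrm{NP}=\exists\mathbb R$, the characterization for one channel in [12] has no analogue for two channels that admits polynomial-time verifiable certificates of existence.

The tolerance in Theorems 1 and 2 is additive in the powers. A tolerance in the rates behaves differently: by Proposition 1(b), lowering the common target of a game with $\rho(A)\le1$ always produces an equilibrium. Slightly stronger interference restores hardness.

**Theorem 3 (Rate Tolerance).** Fix $K\ge2$ and $\kappa>1$. There are $\eta>0$ and a simple family with $\rho(A)\le\kappa$ on which it is NP-hard to distinguish the following cases.

(i) The game with targets $K$ has an equilibrium whose powers and multipliers are bounded by a constant of the family.

(ii) There is no $\frac1{20}$-equilibrium for any targets $L_\nu\in[K-\eta,K+\eta]$.

Under the promise (i), it is NP-hard to find a $\frac1{20}$-equilibrium for some such targets.

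*Proof.* See Appendix D.3.

## 5. Consequences for Lagrangian Methods

On the nonnegative orthant, the violation of a rate constraint is at most $K$. This limits how quickly a multiplier can grow.

For game (2), each outer iteration of Algorithm 1 of [9] starts from $u=x^{\nu,k}$ and obtains $x^{\nu,k+1}$ by finitely many steps

$$
u\leftarrow\Big[u-\sigma_\nu\big(\nabla_{x^\nu}(\theta_\nu+\lambda^{\nu,k}g^\nu)(\mathbf x^k)+\gamma_\nu(u-x^{\nu,k})\big)\Big]^+ . \tag{4}
$$

Here $\sigma_\nu>0$ is a step size and $\gamma_\nu$ is a proximal parameter. The method then sets $\lambda^{\nu,k+1}=[\lambda^{\nu,k}+g^\nu(\mathbf x^{k+1})/\beta_\nu]^+$.

**Corollary 1.** Consider the game $\mathcal G_p$.

(a) Suppose that a method produces $\mathbf x^k\ge0$ and multipliers satisfying
$$
\lambda^{\nu,k+1}\le\lambda^{\nu,k}+t_k[g^\nu(\mathbf x^{k+1})]^+,\qquad t_k\ge0 .
$$
If $\lambda^k\ge\lambda^*/2$ componentwise for the multiplier vector $\lambda^*$ of some equilibrium, then
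$$
\|\lambda^0\|_\infty+K\sum_{j<k}t_j\ge2^{2^p-1}.
$$

(b) Start Algorithm 1 of [9] at zero, with $\beta_\nu\ge1$, $\gamma_\nu\ge1$ and $\sigma_\nu\gamma_\nu\le1$. If $\mathbf x^k$ is a $\frac1{10}$-equilibrium, then $k\ge2^{2^{p-1}}/\sqrt K$.

*Proof.* See Appendix D.4.

Part (a) places no restriction on how the primal iterates are computed. For example, take $K=8$, $\lambda^0=0$ and $\beta_\nu=1$, as in the experiments of [9]. Then $\mathcal G_6$ has 192 links, and reaching half the equilibrium multipliers takes at least $2^{60}$ iterations. If the $t_k$ grow at most geometrically from a fixed initial value, as augmented Lagrangian penalties usually do, then $2^{\Omega(N)}$ outer iterations are needed from $\lambda^0=0$. A stopping test based on successive differences may still be met earlier, at a point far from every equilibrium.

**Remark 1.** We do not use the convergence theory of [9], and that theory cannot hold exactly as stated. At the zero starting point, each player's Lagrangian in [9] equals $0$. At a saddle point of (2), it equals the player's positive equilibrium cost. So the Lagrangian values cannot be nonincreasing [9, Lemma 4] while the iterates converge to a saddle point [9, Theorem 4]. Our bounds apply equally to any corrected theory that covers Example 1.

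## 6. Conclusions

In the power allocation game with $K\ge2$ channels, targets of $K$ bits and data of bounded bit size, the smallest equilibrium has worst-case size $2^{2^{\Theta(N)}}$. Deciding whether an equilibrium exists is as hard as solving general polynomial systems. A convergence theorem under Assumption 1 can therefore promise no better than doubly exponential bounds, even on this test model. Our constructions use specially chosen gains, and we leave open the size of the smallest equilibrium under random perturbations of the gains.

## Appendix A. Proofs of Results in Section 2

### A.1 Proof of Lemma 1

(a) The $K$ factors that define $w_L(n)$ are at least $1$ and have product $2^L$. The largest of them is $w_L(n)/\min_i n_i$, so it lies in $[2^{L/K},2^L]$.

(b) The product is nondecreasing in $w$. Multiplying $w_L(n)$ by $2^{L'-L}$ multiplies the largest factor by $2^{L'-L}$ and decreases no other factor.

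(c) By (a), $w(n)\le Rn_1$, so the factors with $i\ge3$ equal $1$. The other two have product $\max\{1,w/n_1,w/n_2,w^2/(n_1n_2)\}$. This reaches $R$ at $w=\omega(n_1,n_2)$.

(d) The function $w_L$ is nondecreasing and positively homogeneous. If $\|n'-n\|_\infty\le\delta$, then $n'\le(1+\delta/\min_i n_i)\,n$. By (a),

$$
w_L(n')\le w_L(n)+\delta\,\frac{w_L(n)}{\min_i n_i}\le w_L(n)+2^L\delta .
$$

Exchanging $n$ and $n'$ gives the claim. The same argument applies to $\omega$. ∎

### A.2 Proof of Proposition 1

(a) Equilibria and their water levels are exactly the solutions of

$$
x_i^\nu\ge0,\quad x_i^\nu+n_i^\nu\ge w_\nu,\quad x_i^\nu(x_i^\nu+n_i^\nu-w_\nu)=0,\quad \prod_i(x_i^\nu+n_i^\nu)=R\prod_i n_i^\nu .
$$

This system has $(K+1)N$ variables and degree at most $K$. After denominators are cleared, its coefficients have bit size $\tau N^{O(1)}$. Membership in $\exists\mathbb R$ follows, and Fact 1 and (3) give the bound.

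(b) Let $\pi(\mathbf x)$ be the vector of total powers. Sending $\vartheta n_i^\nu$ on every channel meets the target. The joint best response $\mathbf x'$ therefore satisfies

$$
\pi(\mathbf x')\le\vartheta\big(\bar s+A\pi(\mathbf x)\big).
$$

Put $\pi^*=(I-\vartheta A)^{-1}\vartheta\bar s$. The best-response map is continuous and preserves the compact convex set $\{\mathbf x\ge0:\pi(\mathbf x)\le\pi^*\}$. Brouwer's theorem gives an equilibrium. Every equilibrium satisfies $(I-\vartheta A)\pi\le\vartheta\bar s$, and hence $\pi\le\pi^*$ because the inverse is nonnegative. ∎

## Appendix B. Proofs of Lemmas in Section 3

### B.1 Proof of Lemma 2

(a) For $t\in[0,(W-1)/2]$, set

$$
x^{\mathsf A}=\Big(t,\,W-1-t,\,\tfrac{W-1}2,\dots,\tfrac{W-1}2\Big),\qquad
x^{\mathsf B}=\Big(W-1-t,\,t,\,\tfrac{W-1}2,\dots,\tfrac{W-1}2\Big).
$$

Both links have $x_i+n_i=W$ on every channel. For both,

$$
\prod_i n_i=f(t):=(1+t)(W-t)\Big(\frac{W+1}2\Big)^{K-2}.
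$$

They are best responding at level $W$ if $f(t)=(W/2)^K$. At the right endpoint, $f=((W+1)/2)^K>(W/2)^K$. At the left endpoint, $W\ge4K$ gives

$$
\frac{f(0)}{(W/2)^K}=\frac4W\Big(1+\frac1W\Big)^{K-2}\le\frac{\exp(1/4)}K<1 .
$$

The intermediate value theorem supplies $t$.

(b) For both links, $x_i+n_i=W_i$. The link with the higher level gives $W_i\ge W-\varepsilon$. Suppose that $W_i>W+\varepsilon$. Then both links have $\max\{w(n),n_i\}>W\ge w(n)$. Thus both maxima equal $n_i$, and both powers on channel $i$ are at most $\varepsilon$. This gives $W_i\le1+2\varepsilon<2$. But $W\ge2$ by Lemma 1(a), a contradiction. ∎

### B.2 Proof of Lemma 3

Define

$$
\Gamma_1(u,v)=\max\{\omega(cu,v),cu\},\qquad \Gamma_2(u,v)=\max\{\omega(cu,v),v\}.
$$

By Lemma 1(c), $|O_i-\Gamma_i(W_{j,1},W_{k,2})|\le\delta$. By Lemma 1(d), each $\Gamma_i$ is $2R$-Lipschitz.

We have $4c\le R$, since $c=2$ only for odd $K\ge3$. If $1/4\le u/v\le4$, it follows that $1/R\le cu/v\le R$. In this range,

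$$
\omega(cu,v)=\sqrt{Rcuv}\ge\max\{cu,v\}.
$$

Hence $\Gamma_i(u,v)=r\sqrt{uv}$, and the claim follows. ∎

### B.3 Proof of Lemma 4

(a) Let $q=2^{K/(K-1)}$. For $t\ge0$, put

$$
z=(q-1)(1+2\alpha t),\qquad w=1+(1+\alpha)t+\alpha z,\qquad y=\frac{w-1}{1+\alpha}.
$$

Let $(\mathsf A,\mathsf B,\mathsf C)$ use the powers $(y,y,0)$ on channel 2 and $(t,t,z)$ on every other channel.

Link $\mathsf C$ fills the channels $i\ne2$ to level $q(1+2\alpha t)$ and has rate $(K-1)\log_2q=K$. It is best responding if $S\ge q(1+2\alpha t)$.

Links $\mathsf A$ and $\mathsf B$ fill every channel to level $w$. Their common rate is

$$
\varphi(t)=(K-1)\log_2\Big(1+\frac t{1+\alpha t+\alpha z}\Big)+\log_2\Big(1+\frac y{1+\alpha y}\Big).
$$

For $\alpha\ge1/2$ we have $\varphi(0)<\log_23<K$. Also,

$$
\lim_{t\to\infty}\varphi(t)=(K-1)\log_2\Big(1+\frac1{\alpha+2\alpha^2(q-1)}\Big)+\log_2\Big(1+\frac1\alpha\Big).
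$$

At $\alpha=1/2$ this limit is $(K-1)\log_2(1+2/q)+\log_23$. Since $1+2/q\ge2\sqrt{2/q}$, it is at least

$$
K-\tfrac32+\log_23>K .
$$

By continuity, the limit exceeds $K$ on some interval $[1/2,\alpha_K]$ with $1/2<\alpha_K\le2/3$. For $\alpha$ in this interval, choose $t$ with $\varphi(t)=K$, and then choose an integer $S\ge q(1+2\alpha t)$.

(b) Choose a link $\nu$ with the smallest level $w_\nu$, and a channel $i$ that minimizes $n_i^\nu$. Drop the index $i$ from $x$, $n$ and $s$. Let $e_i=e$ if $i=2$, and $e_i=0$ otherwise. By hypothesis,

$$
x^\nu\ge\frac{n^\nu}{2\alpha}-\varepsilon,\qquad x^\nu+n^\nu\le w_\nu+\varepsilon .
$$

Each other link $\mu$ has $x^\mu+n^\mu\ge w_\mu-\varepsilon\ge w_\nu-\varepsilon$. Therefore

$$
(1-\alpha)(x^\mu-x^\nu)+s^\mu-s^\nu=(x^\mu+n^\mu)-(x^\nu+n^\nu)\ge-2\varepsilon .
$$

Put $\Delta=\sum_{\mu\ne\nu}(s^\mu-s^\nu)$. Then

$$
\begin{aligned}
n^\nu=s^\nu+e_i+\alpha\sum_{\mu\ne\nu}x^\mu
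&\ge s^\nu+e_i+2\alpha x^\nu-\frac\alpha{1-\alpha}(\Delta+4\varepsilon)\\
&\ge s^\nu+e_i+n^\nu-2\alpha\varepsilon-\frac\alpha{1-\alpha}(\Delta+4\varepsilon).
\end{aligned}
$$

Since $s^\nu\ge1$, $\alpha\le2/3$ and $\varepsilon=1/10$, we obtain

$$
1+e_i\le\tfrac{14}{15}+2[\Delta]^+ .
$$

For $i\ne2$ we have $\Delta=0$, which is impossible. So $i=2$, and $\Delta\le S-1$ gives $e\le2S$.

The last assertion follows from Lemma 1(a), because $2\ge1+\frac1{2\alpha}$. ∎

### B.4 Proof of Lemma 5

(a) By Lemma 1(a), $w(n)\le R(U+D)\le n_2$.

(b) Put $v=V+D\ge D$, and suppose that $U>V+2D$. Since $\omega$ is nondecreasing,

$$
w(n)\ge\omega(v+2D,Rv)=R\min\Big\{\sqrt{v(v+2D)},\ v+2D,\ Rv\Big\}\ge R\,(v+D/2).
$$

As $n_2=Rv$, it follows that $x_2\ge RD/2-\varepsilon>2S$, a contradiction. ∎

## Appendix C. Proofs of Key Results in Section 4.1

### C.1 Proof of Proposition 2

(a) A variable uses two links, a tester with its monitor uses four, and a cone constraint uses $1+4\cdot4=17$. A tester from Step 2 hears at most six links, and every other link hears at most five. The data range over a finite set that depends only on $K$ and $\alpha$, and every noise level is at least $1$. The construction clearly takes polynomial time.

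The matrix $A$ is block triangular. Its diagonal blocks have spectral radius $1$ for generators, $0$ for gates and testers, and $2\alpha$ for monitors. Thus $\rho(A)=2\alpha$.

For strict feasibility, let the two links of each generator send power $R$, one only on channel 1 and the other only on channel 2. Let each gate, and then each tester, send $Rn_1$ on channel 1 only. All these links have rate $\log_2(1+R)>K$, and every alarm is zero. Let each monitor use twice the allocation of Lemma 4(a), which strictly increases its rates. There are four layers and the data are bounded, so all powers are bounded by a constant.

*Screening.* Before proving (b) and (c), suppose that all generator links and gates $\varepsilon$-respond. Lemma 2(b) gives $W_{j,1}\le W_{j,i}+2\varepsilon\le2W_{j,i}$. By Lemma 1(a), a gate on $(j,k)$ has $O_1\le2RW_{j,1}+\varepsilon$. Every gate and tester therefore satisfies

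$$
Rn_1\le R(1000M+D+3R)\Big(1+\sum_{j\in J}W_{j,1}\Big)\le H\Big(1+\sum_{j\in J}W_{j,i}\Big)=n_i\qquad(i\ge3).
$$

So their vectors $n$ are screened.

(b) We have $MY_j\ge M\ge4K$. By Lemma 2(a), generator $j$ has an equilibrium with all signals equal to $MY_j$. Let the gates respond optimally. By Lemma 3 with $\delta=0$, the gate for $(Y_j,Y_k,Y_l)\in\mathcal C$ has $O_1=O_2=rMY_l$.

Every tested inequality now holds. When the testers respond optimally, all alarms vanish by Lemma 5(a). Put each monitor in the equilibrium of Lemma 4(a). No component hears a later one, so the whole allocation is an equilibrium.

(c) By Lemma 5(b), every tested inequality holds up to $2D$. For a linear constraint, Lemma 2(b) then gives

$$
Md_0+\sum_td_tW_{j_t}\le2D+12\varepsilon\le M .
$$

For a cone constraint, the first two testers give

$$
W_j\le4W_k+2D+5\varepsilon,\qquad W_k\le4W_j+2D+5\varepsilon .
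$$

Put $u=\min\{W_j,4W_k\}$ and $v=\min\{W_k,4W_j\}$. Then $1/4\le u/v\le4$. The point $(u,v)$ is within $2D+6\varepsilon\le E$ of both $(W_j,W_k)$ and $(W_{j,1},W_{k,2})$. By Lemma 3,

$$
|O_i-r\sqrt{uv}|\le2RE+\varepsilon .
$$

The other two testers give $O_1\le r(W_l+\varepsilon)+2D$ and $r(W_l-\varepsilon)\le O_2+2D$. Since $r\ge2$,

$$
|W_l-\sqrt{uv}|\le RE+D+2\varepsilon\le M .
$$

Thus $(W_j,W_k,W_l)$ is within $M$ of $\mathcal C$. The set $\mathcal C$ is invariant under positive scaling, so $(W_j/M)_j$ is a near-solution.

Finally, at an $\varepsilon$-equilibrium every alarm is at most $2S$ by Lemma 4(b). ∎

### C.2 Proof of Lemma 6

For a solution, take $P_0=65$. Given $z=P_{t-1}$, set

$$
(P_t,Q_t,G_t)=\big((z+1)^2,\ z^2,\ z(z+1)\big).
$$

This triple lies in $\mathcal C$, and it satisfies $P_t+Q_t-2G_t=1$ and $P_t-Q_t=2z+1\ge z$.

Now consider a near-solution, so that $P_0\ge64$. Suppose that $z=P_{t-1}\ge64$, and take $(u,v,\sqrt{uv})\in\mathcal C$ within $1$ of $(P_t,Q_t,G_t)$. The two linear constraints give

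$$
(\sqrt u-\sqrt v)^2\le6,\qquad u-v\ge z-3>0 .
$$

Consequently,

$$
(z-3)^2\le(\sqrt u-\sqrt v)^2(\sqrt u+\sqrt v)^2\le24u\le24(P_t+1).
$$

For $z\ge64$ we have $(z-3)^2\ge0.9z^2$, so

$$
P_t\ge\frac{3z^2}{80}-1\ge\frac{z^2}{32}\ge64 .
$$

Thus $P_t/32\ge(P_{t-1}/32)^2$. Induction from $P_0/32\ge2$ gives $P_p/32\ge2^{2^p}$. ∎

## Appendix D. Proofs of Main Results

### D.1 Proof of Theorem 1

Apply Construction 1 with $\alpha=1/2$ to $\Sigma_p$. This system has $3p+1$ variables, $2p+1$ linear constraints and $p$ cone constraints. By Proposition 2(a), the game has $31p+6$ links, has $\rho(A)=1$, and belongs to a simple family. It has an equilibrium by Lemma 6 and Proposition 2(b).

At any $\varepsilon$-equilibrium, Proposition 2(c) and Lemma 6 show that the generator of $P_p$ has value $W\ge32M\cdot2^{2^p}$. By Lemma 2(b), one of its links sends at least $(W-1-\varepsilon)/2\ge2^{2^p}$ on channel 1. At an exact equilibrium, (3) shows that one of its links has multiplier $W\ln2\ge2^{2^p}$. ∎

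### D.2 Proof of Theorem 2

Membership is Proposition 1(a). For hardness we reduce from ETR-INV, which is $\exists\mathbb R$-complete [1, Theorem 7]. An instance asks whether a list of equations of the forms

$$
y_j=1,\qquad y_j+y_k=y_l,\qquad y_jy_k=1
$$

has a solution in $[1/2,2]^m$. After duplicates are removed, there are at most $3m^3$ equations.

*A gap for unsolvable instances.* Let $F$ be the sum of the squared residuals. It has degree at most four and integer coefficients of bit size $O(\log(m+1))$. If the instance is unsolvable, then

$$
\{(y,t):y\in[1/2,2]^m,\ tF(y)=1\}
$$

is bounded. Fact 1 gives $1/F\le2^{2^{O(m)}}$ on the box. So there is an absolute integer $c_0\ge1$ such that, with $p=c_0m$, every point of the box violates some equation by at least $2^{-2^p}$.

*The system.* Take $\Sigma_p$ and write $Z=P_p$. Add variables $Y_1,\dots,Y_m$ with $Z\le2Y_j$ and $Y_j\le2Z$. Translate the three kinds of equations into

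$$
Y_j=Z,\qquad Y_j+Y_k=Y_l,\qquad(Y_j,Y_k,Z)\in\mathcal C .
$$

Apply Construction 1 with $\alpha=1/2$. This takes polynomial time.

*Solvable instances.* If $y$ solves the instance, take a solution of $\Sigma_p$ and set $Y_j=Zy_j\ge1$. This solves the system, so the game has an equilibrium.

*Unsolvable instances.* Suppose that the game has an $\varepsilon$-equilibrium. By Proposition 2(c) and Lemma 6, there is a near-solution with $\delta:=1/Z\le2^{-2^p}/32$. Let $y_j$ be the point of $[1/2,2]$ nearest to $Y_j/Z$. Then $|y_j-Y_j/Z|\le\delta$, and every linear equation has residual at most $4\delta$ at $y$.

For an equation $y_jy_k=1$, take $(u,v,\sqrt{uv})\in\mathcal C$ within $1$ of $(Y_j,Y_k,Z)$. Then

$$
|u/Z-y_j|\le2\delta,\qquad|v/Z-y_k|\le2\delta,\qquad|\sqrt{uv}/Z-1|\le\delta .
$$

It follows that

$$
|y_jy_k-1|\le\Big|y_jy_k-\frac{uv}{Z^2}\Big|+\Big|\frac{uv}{Z^2}-1\Big|\le(8\delta+4\delta^2)+(2\delta+\delta^2)\le11\delta .
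$$

Every residual is therefore less than $2^{-2^p}$, which contradicts the gap. ∎

### D.3 Proof of Theorem 3

Fix a rational $\alpha$ with $1/2<\alpha\le\min\{\alpha_K,\kappa/2\}$. We reduce from one-in-three satisfiability without negations, which is NP-complete [7, problem LO4].

Use a variable $G$ with $G=200$. For each Boolean variable $j$, use variables $P_j,Q_j$ with

$$
(P_j,Q_j,G)\in\mathcal C,\qquad P_j+Q_j=500 .
$$

For each clause $\{j,k,l\}$, impose $P_j+P_k+P_l=600$. Impose also the upper bound $400$ on every variable, and apply Construction 1.

*Satisfiable formulas.* Set $(P_j,Q_j)=(400,100)$ for true variables and $(100,400)$ for false ones. This is a solution. In the equilibrium built in Proposition 2(b), all generator values are at most $400M$. Passing through the four layers shows that all powers and multipliers are bounded by a constant. So (i) holds.

*Near-solutions give satisfying assignments.* Take $(u,v,g)\in\mathcal C$ within $1$ of $(P_j,Q_j,G)$. Then $g\in[198,202]$, $u+v\ge497$, and $u,v\in[g/2,2g]\subseteq[99,404]$. Moreover,

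$$
(u-v)^2=(u+v)^2-4g^2\ge497^2-404^2>289^2 .
$$

Hence $P_j\in[98,116]\cup[387,405]$. Each clause sum lies in $[599,601]$, so exactly one of its terms lies in the upper interval.

*Approximate equilibria give near-solutions.* First require $\eta\le1$ and $2^{1-\eta/K}\ge1+\frac1{2\alpha}$, which is possible because $\alpha>1/2$. Let $\mathbf x$ be a $\frac1{20}$-equilibrium for targets in $[K-\eta,K+\eta]$. By Lemma 1(a), each link's level $w_\nu=w_{L_\nu}(n^\nu)$ satisfies

$$
\tfrac74\min_i n_i^\nu\le\Big(1+\frac1{2\alpha}\Big)\min_i n_i^\nu\le w_\nu\le2R\min_i n_i^\nu . \tag{5}
$$

Lemma 4(b) shows that every alarm is at most $2S$.

Consider the tester for the upper bound $400$ on the variable of generator $j$. On channel 2 it receives the constant $n_2=R(400M+D)$. If this were its smallest $n_i$, then (5) would give $x_2\ge\frac34n_2-\frac1{20}>2S$. So some channel $i\ne2$ has $W_{j,i}\le n_i<R(400M+D)$.

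Both links of generator $j$ receive at most $W_{j,i}$ on that channel. By (5), their levels, and hence all their powers, are bounded by a constant. The same follows for the gates and then for the testers. Thus $w(n^\nu)\le B$ for every link outside the monitors, where $B$ depends only on $K$ and $\alpha$.

Now decrease $\eta$ so that $(2^\eta-1)B\le\frac1{20}$. By Lemma 1(b), these links satisfy $|w_\nu-w(n^\nu)|\le\frac1{20}$. They therefore $\frac1{10}$-respond for the original targets $K$, and Proposition 2(c) gives a near-solution.

An unsatisfiable formula thus yields (ii). For a satisfiable formula, any approximate equilibrium of the stated kind reveals a satisfying assignment: variable $j$ is true exactly when the channel 1 signal of the generator of $P_j$ exceeds $250M$. This proves the last assertion. ∎

### D.4 Proof of Corollary 1

(a) Since $g^\nu\le K$ on the orthant, $\lambda^{\nu,k}\le\|\lambda^0\|_\infty+K\sum_{j<k}t_j$ for every $\nu$. Apply Theorem 1(c).

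(b) The multiplier update gives $0\le\lambda^{\nu,k}\le Kk$. Since $n_i^\nu\ge1$, each component of the gradient in (4) satisfies

$$
1-\frac{\lambda^{\nu,k}}{(x_i^{\nu,k}+n_i^\nu)\ln2}\ \ge\ -\frac{\lambda^{\nu,k}}{\ln2}.
$$

As $\sigma_\nu\gamma_\nu\le1$, each step (4) preserves the bound $u_i\le x_i^{\nu,k}+\lambda^{\nu,k}/(\gamma_\nu\ln2)$. Hence

$$
\|\mathbf x^k\|_\infty\le\sum_{j<k}\frac{Kj}{\ln2}\le Kk^2 .
$$

If $\mathbf x^k$ is a $\frac1{10}$-equilibrium, Theorem 1(b) gives $Kk^2\ge2^{2^p}$. ∎
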